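# Storage limits of real-time profile monitoring along an additive manufacturing scan path

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xu *et al.* (2023) monitor melt pool profiles with two control charts that carry only a few numbers between measurements. We determine how far such charts can be improved. We use their Gaussian random-effect and AR(1) residual model, with known parameters and a deadline of $n$ measurements. The size of a chart is its number of working bits plus its number of linear registers. Its coefficients are not counted.

We first bound the power of every chart of size $m$, however nonlinear, through the singular values of off-diagonal covariance blocks. Against any specified Gaussian out-of-control law, a quadratic chart of size $O(m\log n\log\log n)$ then matches every such chart to within any fixed additive error in power, at the same false alarm level. For unknown shape changes in an ellipsoid, a convex program gives the minimax detection threshold up to logarithmic factors, for every scan order. For Sobolev changes on a square layer, with $m$ at least a constant times $\log n$, we find the threshold up to constants for three scan paths. When the smoothness exceeds $1/2$, nested islands attain the unrestricted rate with logarithmic size, while raster and scattered scans need two different powers of $n$.

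**KEYWORDS:** Additive manufacturing; profile monitoring; memory lower bound; minimax detection; scan path

## 1. Introduction

In laser powder bed fusion, a photodiode reads each layer point by point along the laser path. Xu *et al.* (2023) model this signal by a neural network, a random layer effect and an AR(1) residual. To keep up with the sensor, they compute their $T^2$ and generalized likelihood ratio (GLR) statistics from a few linear recursions and one running quadratic sum. Such a chart forgets most of a scan trace before the laser returns to the neighboring trace. We ask how much power this costs, and whether a different use of the storage, such as a recurrent network, could recover it.

Testing with finite memory goes back to Hellman and Cover (1970); see Berg *et al.* (2023) for a survey. Memory–sample tradeoffs have been studied for uniformity testing (Diakonikolas *et al.*, 2019; Canonne and Yang, 2024), correlated pairs (Dagan and Shamir, 2018), sparse planted structures (Garg *et al.*, 2026) and hidden non-Gaussian directions (Pensia *et al.*, 2027). The closest Gaussian results concern communication. Hadar *et al.* (2019) show that two parties need order $\rho^{-2}$ bits to detect a correlation $\rho$. Szabó *et al.* (2023) find minimax Sobolev testing rates when each of several machines sees a noisy copy of the whole signal.

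These results do not settle the monitoring problem, for three reasons. First, they treat particular families of alternatives, whereas an anomaly may have any covariance. Second, their samples are exchangeable, whereas a scan path visits the layer in a fixed order. Third, they give orders of magnitude, whereas control charts are compared by their power at a common false alarm level.

We prove one inequality that covers all covariances and all orders (Theorem 1). It yields an explicit power envelope (Theorem 2). It also shows that the architecture of Xu *et al.* (2023), linear recursions feeding a quadratic statistic, is optimal against any specified Gaussian anomaly, up to a logarithmic increase in size and an arbitrarily small loss of power (Corollary 1). Their particular $T^2$ statistic can be improved polynomially against smooth shape changes, and the storage this takes depends on the scan path (Theorems 3 and 4). We know of no earlier characterization for general covariances or fixed scan orders.

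Several tools are borrowed. The reduction to second-order coefficients follows Raz and Tal (2019) and Chattopadhyay *et al.* (2019). The bound on a conditional mean by the number of stored bits is the standard level-one inequality, and a related bound is used by Szabó *et al.* (2023). Dyadic low-rank blocks come from hierarchical matrices (Hackbusch, 1999). Random projections for constrained detection appear in Acharya *et al.* (2020). The new step is to control what a single memory retains at all time scales together.

Section 2 sets up the model, Section 3 gives the bounds and the matching charts, and Section 4 compares scan paths. Section 5 discusses limitations. The proofs are in the appendices.

## 2. Storage-limited modeling

### 2.1. Model formulation

Let $\zeta=(\zeta_1,\dots,\zeta_n)'$ be the first $n=2^\ell\ge2$ residuals of a layer, after subtracting the in-control (IC) profile function. As in Xu *et al.* (2023), the IC law is known:

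$$
\zeta\sim N(0,\Sigma_0),\qquad \Sigma_0=\sigma_\xi^2\mathbf 1\mathbf 1'+\sigma_\gamma^2R,\qquad R_{st}=\omega^{|s-t|},
$$

where $\sigma_\gamma>0$ and $|\omega|<1$. The eigenvalues of $\sigma_\gamma^2R$ lie in $[\lambda_-,\lambda_+]$, where $\lambda_\pm=\sigma_\gamma^2\{(1+|\omega|)/(1-|\omega|)\}^{\pm1}$.

A **chart of size $m$** holds bits $b_t\in\{0,1\}^{m_1}$ and linear registers $u_t\in\mathbb R^{m_2}$, with $m_1+m_2\le m$. From a fixed initial state it updates

$$
u_t=\mathcal A_t(u_{t-1},\zeta_t),\qquad b_t=\mathcal B_t(b_{t-1},u_{t-1},\zeta_t).
$$

Here $\mathcal A_t$ is affine and $\mathcal B_t$ is any measurable map. Both may depend on the scan path and on a random seed independent of the data.

One bit of $b_n$, denoted by $F$, records whether the chart has signaled by time $n$. Early signals are therefore included. Every digital algorithm with $m$ bits of working storage is a chart of size $m$. We write $P_{\mu,\Sigma}(F)$ for the signal probability when the input is $N(\mu,\Sigma)$.

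Let $y=\Omega^{-1}\zeta$, where $\Omega$ is the lower Cholesky factor of $\Sigma_0$. Then $y\sim N(0,I)$ in control. If $\hat\xi_t$ is the IC conditional mean of the layer effect, and $\zeta_0=\hat\xi_0=0$, then

$$
y_t=\{\zeta_t-\omega\zeta_{t-1}-(1-\omega)\hat\xi_{t-1}\}/s_t,\qquad \hat\xi_t=\hat\xi_{t-1}+k_ty_t
$$

for deterministic $s_t>0$ and $k_t$. A chart for either sequence thus becomes a chart for the other by adding two registers.

### 2.2. Dyadic truncation of a covariance change

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product.

For $i=1,\dots,\ell$, split $\{1,\dots,n\}$ into consecutive intervals of length $2^i$. These form *level* $i$. Each interval $v$ has an earlier half $v^-$ and a later half $v^+$.

For a symmetric matrix $X$, the *block* $X_v$ has rows $v^-$ and columns $v^+$. The blocks partition the strict upper triangle. Let $X_{(0)}$ be the diagonal part of $X$, and let $X_{(i)}$ keep only the level-$i$ blocks and their transposes.

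Let $X^{[r]}$ be the symmetric matrix obtained by keeping the diagonal and truncating every block to its $r$ largest singular values. Define

$$
\Psi_r(X)^2=\|X^{[r]}\|_F^2=\sum_tX_{tt}^2+2\sum_v\sum_{j\le r}\sigma_j(X_v)^2 .
$$

Equivalently, $\Psi_r(X)$ is the maximum of $\langle X,H\rangle$ over symmetric $H$ with $\|H\|_F\le1$ whose blocks have rank at most $r$. Hence $\Psi_r$ is a norm. Taking $H$ of rank one gives $\|X\|\le\Psi_1(X)$. The remainder $T=X-X^{[r]}$ therefore satisfies

$$
\langle X^{[r]},T\rangle=0,\qquad \|T\|^2\le2\sum_v\|T_v\|^2\le\Psi_r(X)^2/r. \tag{1}
$$

## 3. Online monitoring with limited storage

### 3.1. A lower bound for all control charts

Theorem 1 limits the response of any small chart to a change of covariance. It is proved in Appendix A.

**Theorem 1.** *Suppose $\Sigma\succeq\lambda I$ and $\Sigma+X\succeq\lambda I$, where $\lambda>0$. For any mean $\mu$ and any chart of size $m$, let $\Delta=|P_{\mu,\Sigma+X}(F)-P_{\mu,\Sigma}(F)|$.*

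1. *If $X$ has zero diagonal, then $\Delta\le\lambda^{-1}\{m\ln(1+\ell)\sum_v\|X_v\|^2\}^{1/2}$.*
2. *For every $r\ge1$, $\Delta\le\lambda^{-1}\Psi_r(X)\{1+\sqrt{m\ln(1+\ell)/r}\}$.*
3. *$\Delta\le\lambda^{-1}\sum_{i=0}^{\ell}\Psi_m(X_{(i)})$.*

An unrestricted test can use all the singular values of each block. A chart of size $m$ can use roughly the largest $m$. Taking a single block $\rho I$ recovers the one-way case of the $\rho^{-2}$ bound of Hadar *et al.* (2019).

### 3.2. Truncated likelihood ratio control chart

Suppose the out-of-control (OC) law is a specified Gaussian law, written as $y\sim N(\mu,I+K)$. This covers given changes of the profile function, of the mean or variance of the layer effect, and of $\sigma_\gamma^2$ or $\omega$. It also covers an added Gaussian field with any kernel, read along any fixed path.

Let $\operatorname{Pow}(m)$ be the supremum of the power over charts of size $m$ with false alarm probability at most $\alpha\in(0,1)$. A *quadratic chart* evaluates a quadratic polynomial of the data as in Section 3.4 and compares it with possibly randomized limits.

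**Theorem 2.** *Let $D\ge1$ and $r\ge4D^4$, and suppose that*

$$
\|\mu\|^2\le D/2,\qquad \Psi_r(K)\le D,\qquad I+K\succeq I/D. \tag{2}
$$

*Then $I+K^{[r]}$ is positive definite. Let $\pi_r$ be the power of the level-$\alpha$ Neyman–Pearson test of $N(0,I)$ against $N(\mu,I+K^{[r]})$.*

1. *For every $m$, $\operatorname{Pow}(m)\le\pi_r+3D^2\sqrt{m\ln(1+\ell)/r}$.*
2. *Some level-$\alpha$ quadratic chart of size $O(r\ell)$ has power at least $\pi_r-C_{D,\alpha}\,r^{-1/4}$ against $N(\mu,I+K)$.*

The proof is in Appendix B. Condition (2) places no bound on $\|K\|_F$, so an unrestricted test may be almost perfect while $\pi_r$ is close to $\alpha$.

When (2) fails for a large $D$, a simple chart already has power close to one. This removes all the conditions, as Appendix C shows.

**Corollary 1.** *For $\alpha,\eta\in(0,1)$ there is a constant $C(\alpha,\eta)$ with the following property. For all $n$ and $m$, all IC parameters and every specified Gaussian OC law, some level-$\alpha$ quadratic chart of size at most $C(\alpha,\eta)\,m\ell\ln(1+\ell)$ has power at least $\operatorname{Pow}(m)-\eta$.*

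Both charts face the same anomaly, deadline and false alarm level. Nonlinear processing can thus save at most a factor of order $\log n\log\log n$ in size.

### 3.3. Minimax control chart for shape changes

Now let the OC law be $\zeta\sim N(f,\Sigma_0)$ with $f$ unknown. Xu *et al.* (2023) show that the layer effect masks a constant shift. We therefore measure $f$ after centering by $P=I-\mathbf 1\mathbf 1'/n$.

Let $S\succeq0$ have the constant vectors as its kernel, and put

$$
\mathcal F(\epsilon)=\{f:\ f'Sf\le1,\ \|Pf\|^2\ge n\epsilon^2\}.
$$

The scan order enters through the ordering of the rows and columns of $S$.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\epsilon^*(m)$ be the infimum of those $\epsilon$ for which some level-$\alpha$ chart of size $m$ has power at least $1-\beta$ throughout $\mathcal F(\epsilon)$. Define the convex program

$$
\rho_r^2=\max\{\operatorname{tr}(PK)/n:\ K\succeq0,\ \operatorname{tr}(SK)\le1,\ \Psi_r(K)\le1\}. \tag{3}
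$$

**Theorem 3.** *There are $c,C>0$, depending only on $\alpha$, $\beta$ and the IC parameters, such that for every such $S$,*

$$
\epsilon^*(m)\ge c\rho_r\ \text{ if } r\ge m\ln(1+\ell),\qquad \epsilon^*(m)\le C\rho_r\ \text{ if } m\ge Cr\ell .
$$

*In particular, after adjusting the constants, for $m\ge C\ell$,*

$$
c\{\ln(1+\ell)\}^{-1/4}\rho_m\le\epsilon^*(m)\le C\ell^{1/4}\rho_m .
$$

Appendix D gives the proof and builds the chart from the dual of (3).

### 3.4. Dynamic updating strategy

All our statistics have the form

$$
Q=z'Hz+\chi(w_1'z,\dots,w_q'z), \tag{4}
$$

where the input $z$ is $y$ or $\zeta$, and $\chi$ is a polynomial of degree at most two.

**Lemma 1.** *Suppose the blocks of the symmetric matrix $H$ have rank at most $r$ and vanish outside $j$ levels. Let $0<\delta\le1\le M$. There is a chart of size $rj+q+O(\log(nM/\delta))$ that either computes $Q$ to within $\delta$ or reports an overflow. Overflow occurs only if $\|H\|_F\|z\|^2>M$.*

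*Proof.* Factor $H_v=U_vV_v'$ with $r$ columns. During $v^-$, accumulate $U_v'z_{v^-}$ in $r$ registers. Hold them during $v^+$, and reuse them for the next interval of the same level. If $V_{v,t}$ is the row of $V_v$ indexed by $t$, the quadratic sum increases at time $t$ by

$$
H_{tt}z_t^2+2z_t\sum_{v:\,t\in v^+}V_{v,t}\,U_v'z_{v^-}.
$$

Round each increment to a multiple of $\delta/n$ and add it to a binary counter. Report an overflow if the counter leaves $[-M-1,M+1]$. Every exact partial sum has absolute value at most $\|H\|_F\|z\|^2$, which gives the overflow claim. Another $q$ registers hold the arguments of $\chi$. ∎

Our charts treat an overflow as a signal.

## 4. Case study of three scan paths

Let the measurements be the centers of the squares of an $L\times L$ grid on $[0,1]^2$, with $L=2^k$ and $n=L^2$. Let $\mathcal L$ be $L^2$ times the Laplacian of the grid graph. Taking $S=\mathcal L^s/n$ gives a discrete Sobolev ball of smoothness $s>0$.

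Write $x_1,\dots,x_k$ and $x_1',\dots,x_k'$ for the binary digits of the column and row indices, least significant first. We specify a scan by listing the binary digits of $t-1$, also least significant first.

- **Raster:** $(x_1,\dots,x_k,x_1',\dots,x_k')$. The layer is read line by line.
- **Nested islands:** $(x_1,x_1',\dots,x_k,x_k')$. Each dyadic square is finished before the next of its size begins.
- **Scattered:** $(x_k',x_k,\dots,x_1',x_1)$. The layer is covered by successive interlaced passes.

**Theorem 4.** *Let $m\ge C\log n$ and $\epsilon_\infty=n^{-s/(2s+1)}$. If $s\le1/2$, then $\epsilon^*(m)\asymp n^{-1/4}$ for all three scans. If $s>1/2$, then*

$$
\epsilon^*(m)\asymp
\begin{cases}
\epsilon_\infty, & \text{nested islands},\\[2pt]
\min\big\{n^{-3s/(8s+2)},\ \max\{\epsilon_\infty,\,(mn^2)^{-s/(4s+3)}\}\big\}, & \text{raster},\\[2pt]
\min\big\{n^{-1/4},\ \max\{\epsilon_\infty,\,(mn^2)^{-s/(4s+4)}\}\big\}, & \text{scattered}.
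\end{cases}
$$

*All constants depend only on $s$, $\alpha$, $\beta$ and the IC parameters.*

The proof is in Appendix E. The rate $\epsilon_\infty$ is the classical unrestricted rate in two dimensions (Ingster and Suslina, 2003).

For comparison, the statistic $\zeta'\Sigma_0^{-1}\zeta$ of the $T^2$ chart has $n$ degrees of freedom. Its noncentrality lies between $\|Pf\|^2/\lambda_+$ and $\|f\|^2/\lambda_-$. Applied at the deadline, it therefore has a threshold of order $n^{-1/4}$ for every scan.

**Table 1.** Orders of magnitude given by Theorem 4 for $1/2<s<1$.

| Scan | Threshold at logarithmic size | No further gain up to size | Size for the unrestricted rate |
|---|---|---|---|
| Nested islands | $n^{-s/(2s+1)}$ | already optimal | $O(\log n)$ |
| Raster | $n^{-3s/(8s+2)}$ | $n^{(5-4s)/(8s+2)}$ | $n^{1/(2s+1)}$ |
| Scattered | $n^{-1/4}$ | $n^{1/s-1}$ | $n^{2/(2s+1)}$ |

In this range, no chart of size up to $n^{1/s-1}$ improves the rate of $T^2$ under a scattered scan. Under a raster scan, a chart of logarithmic size improves it polynomially, using products of measurements on the same line. Comparing different lines improves the rate only once the size is polynomial in $n$.

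## 5. Conclusion and discussion

We have described the power of storage-limited monitoring through the leading singular values of dyadic covariance blocks. For specified Gaussian anomalies, quadratic charts are optimal up to a logarithmic factor in size and an arbitrarily small loss of power. For smooth shape changes, the scan path can change the required size from logarithmic to polynomial.

Several limitations remain. First, we do not know whether the logarithmic factors in Corollary 1 and Theorem 3 are necessary. Second, our charts are tuned to the deadline and to the OC law or ellipsoid, and their IC parameters are known. Third, size measures only the storage that depends on the data, and it counts an exact linear register as one unit. This convention strengthens the lower bounds, but an implementation must also supply the coefficients and a finite word length.

## Appendix A. Proof of Theorem 1

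Let $Z\sim N(0,I)$ and define the seminorm

$$
\mathcal N(X)=\sup_F\big|E[F(Z)(Z'XZ-\operatorname{tr}X)]\big|,
$$

where the supremum is over charts of size $m$. By conditioning on the seed, we may take all charts to be deterministic. Since $|F-\tfrac12|=\tfrac12$ and $\operatorname{Var}(Z'XZ)=2\|X\|_F^2$,

$$
\mathcal N(X)\le\|X\|_F/\sqrt2. \tag{5}
$$

**Step 1: interpolation.** The function $h(x)=EF(x+\sqrt\lambda Z)$ is smooth with bounded derivatives, and

$$
\nabla^2h(x)=\lambda^{-1}E[F(x+\sqrt\lambda Z)(ZZ'-I)].
$$

For fixed $x$, the map $z\mapsto F(x+\sqrt\lambda z)$ is again a chart of size $m$. Hence $|\langle X,\nabla^2h(x)\rangle|\le\mathcal N(X)/\lambda$.

Take independent centered Gaussian vectors $G^0,G^1$ with covariances $\Sigma-\lambda I$ and $\Sigma+X-\lambda I$. Put $G_u=\mu+\sqrt{1-u}\,G^0+\sqrt u\,G^1$. Gaussian integration by parts gives $\frac{d}{du}Eh(G_u)=\frac12E\langle X,\nabla^2h(G_u)\rangle$. Integrating over $u\in[0,1]$ yields

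$$
\Delta\le\mathcal N(X)/(2\lambda). \tag{6}
$$

**Step 2: what one state retains.** Run the chart on $Z$. Let $\mathcal S_t$ be the $\sigma$-field generated by the current state $(b_t,u_t)$ alone, and put $W_t=E[Z\mid\mathcal S_{t-1}]$. We claim that

$$
E\|W_t\|^2\le m_2+2m_1\ln2\le2m. \tag{7}
$$

Since $u_{t-1}$ is affine in $Z$, it generates the same $\sigma$-field as $\Pi Z$ for an orthogonal projector $\Pi$ of rank at most $m_2$. This component contributes at most $m_2$.

Condition on $\Pi Z$. Consider a value of $b_{t-1}$ with conditional probability $p>0$, and let $\theta$ be the conditional mean of $(I-\Pi)Z$ given that value. Jensen's inequality gives

$$
e^{\|\theta\|^2}\le p^{-1}Ee^{\theta'(I-\Pi)Z}=p^{-1}e^{\|\theta\|^2/2}.
$$

Thus $\|\theta\|^2\le2\ln(1/p)$. Averaging over at most $2^{m_1}$ values proves (7).

**Step 3: sharing the state among levels.** Suppose $X$ has zero diagonal and its blocks vanish outside $j\ge1$ levels. Sums over $v$ below are restricted to these levels. We prove that

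$$
\mathcal N(X)^2\le4m\ln(1+j)\sum_v\|X_v\|^2. \tag{8}
$$

For $t\in v^+$, let $x_{tv}$ be column $t$ of $X_v$, and let $W_{tv}$ be the restriction of $W_t$ to $v^-$. Put $Y_t=\sum_{v:\,t\in v^+}x_{tv}'W_{tv}$.

The variable $FZ_t$ is a function of the state at time $t-1$ and of $Z_t,\dots,Z_n$. These inputs are independent of $Z_1,\dots,Z_{t-1}$. So in $E[FZ_tZ_s]$ with $s<t$, we may replace $Z_s$ by $E[Z_s\mid\mathcal S_{t-1}]$. It follows that

$$
E[FZ'XZ]=2E\Big[F\sum_tZ_tY_t\Big].
$$

The terms $Z_tY_t$ are martingale differences for the filtration generated by $Z$. Replacing $F$ by $F-\frac12$ and applying Cauchy–Schwarz gives

$$
(E[FZ'XZ])^2\le\sum_tEY_t^2. \tag{9}
$$

Let $C_{tv}=EW_{tv}W_{tv}'$, $\tau_{tv}=\operatorname{tr}C_{tv}$ and $a=2m/j$. For fixed $t$, at most $j$ intervals have $t\in v^+$, and their earlier halves are disjoint. By (7), $\sum_{v:\,t\in v^+}(\tau_{tv}+a)\le4m$. A weighted Cauchy–Schwarz inequality gives

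$$
EY_t^2\le4m\sum_{v:\,t\in v^+}\frac{x_{tv}'C_{tv}x_{tv}}{\tau_{tv}+a}. \tag{10}
$$

Now fix $v$. For $t,t+1\in v^+$, the state at time $t$ is a function of the previous state and the independent input $Z_t$. Hence $W_{t+1,v}=E[W_{tv}\mid\mathcal S_t]$, and so $C_{t+1,v}\preceq C_{tv}$.

Set $C_{tv}=0$ after the end of $v^+$, and let $D_u=C_{uv}-C_{u+1,v}\succeq0$. We have $C_{tv}=\sum_{u\ge t}D_u$, and $\tau_{tv}\ge\tau_{uv}$ for $t\le u$. Therefore

$$
\sum_{t\in v^+}\frac{x_{tv}'C_{tv}x_{tv}}{\tau_{tv}+a}
\le\sum_{u\in v^+}\frac{\operatorname{tr}(D_uX_vX_v')}{\tau_{uv}+a}
\le\|X_v\|^2\sum_{u\in v^+}\frac{\tau_{uv}-\tau_{u+1,v}}{\tau_{uv}+a}.
$$

The last sum is at most $\int_0^{2m}d\tau/(\tau+a)=\ln(1+j)$. Together with (9) and (10), this proves (8).

**Step 4: conclusion.** Part 1 follows from (6) and (8) with $j=\ell$. For part 2, apply (5) to $X^{[r]}$, and apply (8) and (1) to the remainder.

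The same splitting for a single level, with $r=m$ and $j=1$, gives

$$
\mathcal N(X_{(i)})\le\big(2^{-1/2}+\sqrt{2\ln2}\big)\Psi_m(X_{(i)})\le2\Psi_m(X_{(i)}).
$$

Summing over $i$ and using (6) proves part 3. ∎

## Appendix B. Proof of Theorem 2

Put $A=K^{[r]}$ and $T=K-A$. By (1), $\|T\|\le D/\sqrt r\le1/(2D)$, so $I+A\succeq I/(2D)$. Let $P_0$, $P_1$ and $P_*$ denote $N(0,I)$, $N(\mu,I+K)$ and $N(\mu,I+A)$, with expectations $E_0$, $E_1$ and $E_*$.

**Part 1.** A chart of size $m$ for $\zeta$ has size at most $m+2\le3m$ for $y$. Theorem 1(1) and (1) give

$$
|P_1(F)-P_*(F)|\le2D\sqrt{3m\ln(1+\ell)D^2/(2r)}.
$$

The Neyman–Pearson lemma gives $P_*(F)\le\pi_r$, and part 1 follows.

**Part 2.** Implied constants in the error estimates depend only on $D$. Let $G=A^2(I+A)^{-1}\succeq0$ and $h=(I+A)^{-1}\mu$. The log-likelihood ratio of $P_*$ to $P_0$ is

$$
\Lambda=\tfrac12y'(A-G)y+h'y+\text{constant}.
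$$

We have $\operatorname{tr}G\le2D^3$. The rank-$r$ spectral truncation $G_r$ therefore satisfies $\|G-G_r\|_F\le2D^3/\sqrt r$. Define

$$
\tilde\Lambda=\Lambda+\tfrac12\{y'(G-G_r)y-\operatorname{tr}(G-G_r)\}.
$$

This statistic has the form (4), with $H=A/2$ and $q=r+1$.

The difference $\tilde\Lambda-\Lambda$ has mean zero under $P_0$ and mean $\frac12\langle G-G_r,A+\mu\mu'\rangle$ under $P_*$. Its variance is $O(1/r)$ under both. Hence

$$
E_0|\tilde\Lambda-\Lambda|+E_*|\tilde\Lambda-\Lambda|=O(r^{-1/2}). \tag{11}
$$

Next we couple $P_1$ and $P_*$. The matrices $S_1=(I+K)^{1/2}$ and $S_*=(I+A)^{1/2}$ have eigenvalues in $[(2D)^{-1/2},(1+D)^{1/2}]$. From $S_1(S_1-S_*)+(S_1-S_*)S_*=T$ we obtain

$$
S_1-S_*=\int_0^\infty e^{-uS_1}Te^{-uS_*}\,du,\qquad \|S_1-S_*\|=O(r^{-1/2}).
$$

Put $\tilde H=A-G_r$, so that $\|\tilde H\|_F=O(1)$. Then

$$
\tilde\Lambda(\mu+S_1Z)-\tilde\Lambda(\mu+S_*Z)=\tfrac12Z'(S_1\tilde HS_1-S_*\tilde HS_*)Z+(\tilde H\mu+h)'(S_1-S_*)Z .
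$$

This difference has variance $O(1/r)$. Since $\langle A,T\rangle=0$, its mean is $-\frac12\langle G_r,T\rangle$, which is at most $\|T\|\operatorname{tr}G$ in absolute value. Thus

$$
E|\tilde\Lambda(\mu+S_1Z)-\tilde\Lambda(\mu+S_*Z)|=O(r^{-1/2}). \tag{12}
$$

Let $\gamma=r^{-1/4}$. Let $g$ be zero below $c-\gamma$, one above $c$, and linear in between. By continuity we can choose $c$ so that $E_0g(\Lambda)=\alpha$. Every level-$\alpha$ test $\varphi$ satisfies

$$
E_*[\varphi-g(\Lambda)]\le E_0[(\varphi-g(\Lambda))(e^\Lambda-e^c)]\le e^\gamma-1 .
$$

Indeed, the integrand is nonpositive unless $c-\gamma<\Lambda<c$, and there it is at most $(e^\gamma-1)e^\Lambda$. So $E_*g(\Lambda)\ge\pi_r-O(r^{-1/4})$.

Compute $\tilde\Lambda$ by Lemma 1 with $\delta=r^{-1/2}$ and $M=Dnr$. Signal with probability $g$ of the computed value. Including the two whitening registers, the size is $O(r\ell)$. By Markov's inequality, the IC overflow probability is at most $1/r$.

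The function $g$ is $r^{1/4}$-Lipschitz. By (11) and (12), the false alarm probability is $\alpha'\le\alpha+O(r^{-1/4})$ and the power is at least $\pi_r-O(r^{-1/4})$. If $\alpha'>\alpha$, keep the signal only with probability $\alpha/\alpha'$. This costs $O(r^{-1/4}/\alpha)$ in power. ∎

## Appendix C. Proof of Corollary 1

We use the following inequality of Carbery and Wright (2001). If $Q$ is a polynomial of degree at most $d$ in a Gaussian vector and $EQ^2>0$, then for all $x>0$,

$$
\Pr\{|Q|\le x(EQ^2)^{1/2}\}\le C_0\,d\,x^{1/d}, \tag{13}
$$

where $C_0$ is an absolute constant.

**Lemma 2.** *Let $Q$ be as in Lemma 1, with coefficients that may depend on a Gaussian seed. Suppose $Q$ has degree at most four jointly in the data and the seed. Suppose also that, in control, $EQ^2\le V$ and $E\|H\|_F\|z\|^2\le Vn$ for some $V\ge1$. There are $C(\alpha,V)$, $\kappa(\alpha,\beta,V)>1$ and a level-$\alpha$ chart of size $rj+q+C\ell$ whose power is at least $1-\beta$ under every Gaussian law with $|EQ|\ge\kappa$.*

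*Proof.* Use Lemma 1 with $\delta=1$ and $M=2Vn/\alpha$. Signal on overflow, or if the computed value exceeds $1+\sqrt{2V/\alpha}$ in absolute value. By Markov's inequality, each cause has IC probability at most $\alpha/2$. A miss implies $|Q|\le2+\sqrt{2V/\alpha}$. By (13), this has probability at most $\beta$ when $\kappa$ is large. ∎

Choose $D$ large in terms of $\alpha$ and $\eta$. Then take $r=\lceil C_1m\ln(1+\ell)\rceil$, with $C_1$ large in terms of $D$, $\alpha$ and $\eta$. If (2) holds, Theorem 2 proves the corollary. Otherwise one of three cases occurs.

1. **$\|\mu\|^2>D/2$.** Take $Q=(\mu'y)^2/\|\mu\|^2-1$. Its OC mean is at least $D/2-1$.
2. **$\|\mu\|^2\le D/2$ and $\Psi_r(K)>D$.** With $A=K^{[r]}$, take $Q=(y'Ay-\operatorname{tr}A)/\|A\|_F$. By (1), its OC mean is at least $\Psi_r(K)-\|\mu\|^2\ge D/2$.
3. **$e'(I+K)e<1/D$ for a unit vector $e$.** Signal if $\{e'(y-\mu)\}^2\le\alpha^2$. The IC probability is at most $2\alpha/\sqrt{2\pi}<\alpha$, and the miss probability is at most $1/(D\alpha^2)$.

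In the first two cases, apply Lemma 2 with $V=2$ and $\beta=\eta$. In all three cases the power is at least $1-\eta$ and the size is $O(r\ell)$. ∎

## Appendix D. Proof of Theorem 3

Constants in this appendix depend only on $\alpha$, $\beta$ and the IC parameters.

**Lemma 3.** *There is $c_0>0$ with the following property. Suppose $K\succeq0$ and $\operatorname{tr}(SK)\le c_0$, and suppose every chart of size $m$ has $|P_{0,\Sigma_0+K}(F)-P_{0,\Sigma_0}(F)|\le c_0$. Then $\epsilon^*(m)^2\ge c_0\operatorname{tr}(PK)/n$.*

*Proof.* Assume $\epsilon^2=c_0\operatorname{tr}(PK)/n$ is positive, and draw $f\sim N(0,K)$. By Markov's inequality and (13), $f\notin\mathcal F(\epsilon)$ with probability at most $c_0+2C_0\sqrt{c_0}$. A level-$\alpha$ chart with power $1-\beta$ on $\mathcal F(\epsilon)$ would satisfy

$$
1-\beta-c_0-2C_0\sqrt{c_0}\le P_{0,\Sigma_0+K}(F)\le\alpha+c_0 .
$$

This is impossible for small $c_0$. ∎

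**Lemma 4.** *There are $C$ and $\kappa>1$ with the following property. Let $H$ be symmetric, with blocks vanishing outside $j$ levels, and suppose*

$$
\|H\|_F\le1,\qquad 2\sum_v\|H_v\|_*^2\le r. \tag{14}
$$

*If $(Pf)'H(Pf)\ge\kappa$ for all $f\in\mathcal F(\epsilon)$, then $\epsilon^*(m)\le\epsilon$ for $m\ge rj+C\ell$.*

*Proof.* Take singular value decompositions $H_v=U_vD_vV_v'$. Let $\Gamma_v$ be independent standard Gaussian matrices with $r$ columns. Form the symmetric matrix $\hat H$ with the diagonal of $H$ and the blocks

$$
\hat H_v=r^{-1}U_vD_v^{1/2}\Gamma_v\Gamma_v'D_v^{1/2}V_v'.
$$

These blocks have rank at most $r$ and mean $H_v$. Moreover,

$$
E\|\hat H_v-H_v\|_F^2=\{(\operatorname{tr}D_v)^2+\operatorname{tr}D_v^2\}/r\le2\|H_v\|_*^2/r .
$$

Hence $E\|\hat H\|_F^2\le3$. Define

$$
Q=(P\zeta)'\hat H(P\zeta)-\langle\hat H,P\Sigma_0P\rangle .
$$

This has the form (4), with the two linear forms $\mathbf 1'\zeta$ and $\mathbf 1'\hat H\zeta$. It has degree at most four in $(\zeta,\Gamma)$.

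Since $\|P\Sigma_0P\|\le\lambda_+$, in control we have $EQ^2\le6\lambda_+^2$ and $E\|\hat H\|_F\|\zeta\|^2\le\sqrt3(\sigma_\xi^2+\sigma_\gamma^2)n$. Under $f$, the mean of $Q$ is $(Pf)'H(Pf)$. Lemma 2 completes the proof. ∎

**Lower bound.** Let $K$ attain (3), and let $r\ge m\ln(1+\ell)$. By Theorem 1(2), adding $aK$ to $\Sigma_0$ changes the signal probability by at most $2a/\lambda_-$. Apply Lemma 3 to $aK$ for a small constant $a$.

**Upper bound.** We have $\rho_r>0$, because small multiples of $P$ are feasible in (3). Consider the convex set

$$
\mathcal K=\{K\succeq0:\ \operatorname{tr}(SK)\le1,\ \operatorname{tr}(PK)\ge\kappa n\rho_r^2\}.
$$

It contains $(Pf)(Pf)'$ for every $f\in\mathcal F(\sqrt\kappa\rho_r)$. If $\mathcal K$ is empty, there is nothing to prove.

Every $K\in\mathcal K$ has $\Psi_r(K)\ge\kappa$. Otherwise $K/\max\{1,\Psi_r(K)\}$ would be feasible in (3) with a value above $\rho_r^2$. Separating $\mathcal K$ from the open ball $\{\Psi_r<\kappa\}$ gives a symmetric $H$ with

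$$
\langle H,X\rangle\le\Psi_r(X)\ \text{ for all symmetric }X,\qquad \langle H,K\rangle\ge\kappa\ \text{ on }\mathcal K .
$$

Taking $X=H$ gives $\|H\|_F\le1$. Next take $X$ with zero diagonal and blocks $\|H_v\|_*U_vV_v'$, where $U_v,V_v$ hold the singular vectors of $H_v$. With $x=2\sum_v\|H_v\|_*^2$, this gives $x\le\sqrt{rx}$. So (14) holds, and Lemma 4 applies with $j=\ell$.

Finally, $\Psi_r\le\Psi_{r'}\le\sqrt{r'/r}\,\Psi_r$ for $r'\ge r$. Therefore $(r/r')^{1/4}\rho_r\le\rho_{r'}\le\rho_r$, which gives the last assertion of the theorem. ∎

## Appendix E. Proof of Theorem 4

**Step 1: the blocks of a scan.** For $B\in\{2,4,\dots,L\}$, divide the layer into $B^2$ square cells with $w=L/B$ points per side. Call a binary position of $t-1$ *coarse* if its digit helps identify the cell, and *fine* otherwise. Let $J$ be the matrix with entry one for pairs of points in the same cell, and zero elsewhere.

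If position $i$ is coarse, then $J_{(i)}=0$. If it is fine, let $\log_2a_i$ and $\log_2d_i$ be the numbers of fine and coarse positions below $i$. Level $i$ then has $n/(2a_id_i)$ blocks. Up to a permutation, each is a direct sum of $d_i$ all-ones matrices of order $a_i$. Hence

$$
\|J_{(i)}\|_F^2=na_i,\qquad 2\sum_{v\text{ in level }i}\|J_v\|_*^2=na_id_i,\qquad \Psi_m(J_{(i)})^2=nV_i, \tag{15}
$$

where $V_i=a_i\min(1,m/d_i)$. Put $V_0=1$, and let $V(B)$ be the largest of $V_0$ and these $V_i$.

In each of the three scans, the fine positions form at most two runs of consecutive positions. Along a run, $V_i$ doubles at each step. Therefore

$$
\sum_{i=0}^\ell\Psi_m(J_{(i)})\le8\sqrt{nV(B)}. \tag{16}
$$

The last position of each run shows that, within a factor of two, $V(B)$ equals

$$
\bar V(B)=
\begin{cases}
w^2, & \text{nested islands},\\
\max\{w,\ w^2\min(1,m/B)\}, & \text{raster},\\
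\max\{1,\ w^2\min(1,m/B^2)\}, & \text{scattered}.
\end{cases} \tag{17}
$$

**Step 2: lower bound.** Fix a smooth function $0\le\phi\le1$ that has compact support in $(0,1)^2$ and equals one on $[1/4,3/4]^2$. Let $\phi_z$ be its copy rescaled to cell $z$ and sampled on the grid. Then $w^2/4\le\|\phi_z\|^2\le w^2$.

Fix an integer $p\ge s/2$. After even reflection across the sides of the layer, $-\mathcal L$ acts as the five-point difference Laplacian. Finite differences are averages of derivatives, so the entries of $\mathcal L^p\phi_z$ are $O(B^{2p})$. At most $(w+2p)^2$ of them are nonzero. The inequality $x^s\le B^{2s}+B^{2s-4p}x^{2p}$ for $x\ge0$ then gives

$$
\phi_z'\mathcal L^s\phi_z\le CB^{2s}w^2 .
$$

Set $K=\theta\sum_z\phi_z\phi_z'$, so that $\operatorname{tr}(SK)\le C\theta B^{2s}$. This matrix has $B^2\ge4$ equal nonzero eigenvalues. Hence $\operatorname{tr}(PK)\ge\frac34\operatorname{tr}K\ge3\theta n/16$.

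Also, $K=\theta\Phi J\Phi$ for a diagonal contraction $\Phi$, so $\Psi_m(K_{(i)})\le\theta\Psi_m(J_{(i)})$. By Theorem 1(3) and (16), adding $K$ to $\Sigma_0$ changes the signal probability by at most $8\theta\sqrt{nV(B)}/\lambda_-$. Lemma 3 now gives

$$
\epsilon^*(m)^2\ge c\min\{B^{-2s},(nV(B))^{-1/2}\}. \tag{18}
$$

**Step 3: upper bound.** Lemma 4 with $H=I/\sqrt n$ gives $\epsilon^*(m)^2\le Cn^{-1/2}$. We show that also

$$
\epsilon^*(m)^2\le C\max\{B^{-2s},(nV(B))^{-1/2}\}. \tag{19}
$$

The case $V(B)=1$ has just been covered. So let $V(B)=V_i$ for a fine position $i$. Put $r=\lfloor m/2\rfloor$ and

$$
H=J_{(i)}\big/\sqrt{na_i\max(1,d_i/r)} .
$$

By (15), this matrix satisfies (14), and it occupies a single level.

Let $\Pi$ be the projector that averages over cells, and let $\Pi_i$ average over the fine positions up to $i$. Comparing entries gives

$$
J_{(i)}=a_i(2\Pi_i-\Pi_{i-1})\succeq a_i(2\Pi-I). \tag{20}
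$$

As in Arias-Castro *et al.* (2018), cell averages suffice for every smoothness. The Laplacian of a $w\times w$ grid has spectral gap $4\sin^2(\pi/(2w))\ge4/w^2$. Therefore $I-\Pi\preceq\mathcal L/(4B^2)$.

Take $f\in\mathcal F(\epsilon)$ and replace it by $Pf$. Split it into its spectral components for $\mathcal L$ below and above $B^2/4$. Since $f'\mathcal L^sf\le n$,

$$
\|f-\Pi f\|\le\|f\|/4+(2/B)^s\sqrt n\le\|f\|/2\qquad\text{if }\epsilon\ge4(2/B)^s .
$$

By (20), $f'J_{(i)}f\ge a_i\|f\|^2/2$. Since $r\ge m/3$, this gives $f'Hf\ge\epsilon^2\sqrt{nV(B)/12}$. Lemma 4 with $j=1$ proves (19), because $r+C\ell\le m$ when $m$ is at least a large constant times $\log n$.

**Step 4: choice of $B$.** If $s\le1/2$, take $B=L$ in (18). The result matches the bound $\epsilon^*(m)^2\le Cn^{-1/2}$.

If $s>1/2$, extend (17) to real $B\in[1,L]$. The function $nB^{-4s}\bar V(B)$ is continuous and decreasing. It is at least one at $B=1$ and equals $n^{1-2s}<1$ at $B=L$. Let $B_*$ be the point where it equals one.

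Doubling $B$ changes $\bar V(B)$ by a bounded factor. Applying (18) and (19) at an admissible $B$ within a factor of two of $B_*$ gives $\epsilon^*(m)\asymp B_*^{-s}$.

It remains to solve for $B_*$, using $w=\sqrt n/B$. The five terms in (17) give the following values.

| Term | $1$ | $w$ | $w^2$ | $w^2m/B$ | $w^2m/B^2$ |
|---|---|---|---|---|---|
| $B_*^{-s}$ | $n^{-1/4}$ | $n^{-3s/(8s+2)}$ | $\epsilon_\infty$ | $(mn^2)^{-s/(4s+3)}$ | $(mn^2)^{-s/(4s+4)}$ |

By monotonicity, a maximum of terms corresponds to the minimum of their values, and a minimum to the maximum. This gives the three stated rates. ∎
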